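\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\absconv}{\operatorname{absconv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex-Hull Bounds for Norms of Weibull Matrices:\\ a Transition at $r=2/3$}
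\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $0<r<1$, and let $X$ be an $n\times n$ matrix with independent symmetric entries such that $\Prob(|X_{ij}|>t)=e^{-t^r}$. Its expected operator norm has order $\sqrt n$. We show that the best estimate of this norm given by Lata{\l}a's convex-hull method, with arbitrary auxiliary matrices, has order
\[
\sqrt n\quad(r>2/3),\qquad
\sqrt{n\log\log n}\quad(r=2/3),\qquad
n^{\frac{2-2r}{2-r}}\quad(r<2/3),
\]
with constants depending on $r$. We also find the order of the best estimate for every unitarily invariant norm, and for the injective norm of Weibull tensors of fixed order $d$ and equal side lengths. For tensors there are transitions at $r=2/3,\,2/5,\dots,2/(2d-1)$. In all these cases the best estimate is comparable to the largest expected norm of a random array whose linear forms have moments no larger than those of $X$.
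\end{abstract}

\section{Introduction and statement of the main results}

Consider a random vector $X$ in $\R^N$ with independent symmetric coordinates, and the canonical process $X_t=\ip{t}{X}$. A symmetric convex body $T\subset\R^N$ defines a norm and an expected supremum,
\[
\norm{x}_T:=\sup_{t\in T}\ip{t}{x},\qquad b_X(T):=\E\norm{X}_T .
\]
The convex-hull method, studied by Lata{\l}a \cite{Latala2023}, estimates $b_X(T)$ by a single union bound. One places $T$ in the absolutely convex hull of a sequence $(y_k)$ and applies Markov's inequality to $X_{y_k}$ with an exponent of order $\log k$.

For light tails nothing is lost in this way. For Gaussian and exponential coordinates this follows from Talagrand's chaining theorems \cite{Talagrand2021}. Lata{\l}a and Tkocz \cite{LT} proved it under two-sided conditions on the growth of moments, and Hu, Wang and Wu \cite[Corollary 1.3]{HWW} proved it for all log-concave tails. For heavier tails the outcome depends on $T$. Lata{\l}a \cite{Latala2023} showed that, under a $4+\delta$ moment condition, the method is sharp for ellipsoids and for linear images of $\ell_q$-balls with $q\ge2$. On the other hand, Hu and Wang \cite{HW} showed that it fails for symmetric Weibull$(r)$ coordinates,
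\[
\Prob(|X_i|>t)=e^{-t^r},\qquad t\ge0,\quad 0<r<1 .
\]
Their index set consists of about $e^Q$ random sign vectors in dimension about $Q^a$, where $1<a<2/r-1$.

This leaves open whether the obstruction affects the norms to which union bounds are usually applied. The standard example is the operator norm of an $n\times n$ matrix. It is determined, up to a constant, by $e^{Cn}$ linear forms in dimension $n^2$. This corresponds to $a=2$, which lies in the range of \cite{HW} exactly when $r<2/3$. We therefore ask: \emph{for which $r$ does the convex-hull method give the operator norm of a Weibull matrix, and what does it give for the other values of $r$?} We have not found this question in the literature. The expected norm itself is well understood: it has order $\sqrt n$ for every $r$, see \cite{Latala2005} and, for much more general results, \cite{LS}.

From now on $X$ has independent symmetric Weibull$(r)$ coordinates, $0<r<1$, and $n\ge3$. Matrices and tensors are regarded as vectors. Thus $\norm{u}_2$ is the Hilbert--Schmidt norm and $\norm{u}_\infty$ is the largest modulus of an entry. Moments are denoted by $\norm{\cdot}_{L_p}$, and $\sigma(A)=(\sigma_k(A))_{k\le n}$ is the nonincreasing sequence of singular values of $A$. The constants implicit in $\lesssim$ and $\simeq$ depend only on $r$ and, for tensors, on the order $d$.

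\begin{definition}
Put $p_k:=\max\{2,\log(k+2)\}$. The best convex-hull bound for $T$ is
\[
m_X(T):=\inf\Bigl\{\sup_{k\ge1}\norm{X_{y_k}}_{L_{p_k}}:\ y_k\in\R^N,\ T\subset\absconv\{y_k:k\ge1\}\Bigr\}.
\]
We also put $w_X(T):=\sup_Y\E\norm{Y}_T$, where $Y$ runs over all random vectors in $\R^N$ such that
\[
\norm{\ip{Y}{u}}_{L_p}\le\norm{X_u}_{L_p}\qquad(u\in\R^N,\ p\ge2).
\]
The coordinates of $Y$ may be dependent.
\end{definition}

One always has $b_X(T)\le w_X(T)\lesssim m_X(T)$, and the convex-hull bound in the sense of \cite{HW} is the reverse inequality $m_X(T)\lesssim b_X(T)$. Working with convex bodies instead of finite sets makes no difference, because $T-T=2T$ and $T$ has a finite symmetric subset whose convex hull contains $T/2$.

\begin{theorem}\label{thm:op}
Let $T\subset\R^{n\times n}$ be the body with $\norm{\cdot}_T=\norm{\cdot}_{\op}$. Then $b_X(T)\simeq\sqrt n$, and
\[
m_X(T)\simeq w_X(T)\simeq
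\begin{cases}
\sqrt n, & 2/3<r<1,\\
\sqrt{n\log\log n}, & r=2/3,\\
n^{(2-2r)/(2-r)}, & 0<r<2/3.
\end{cases}
\]
\end{theorem}

So the method is sharp for the operator norm if and only if $r>2/3$. For $r\le2/3$ the unit ball of the nuclear norm is an explicit counterexample to the convex-hull bound.

\begin{remark}
The positive part does not follow from chaining with the metrics $\norm{X_s-X_t}_{L_p}$. The set $T$ contains the $2^n$ points $n^{-1/2}e_1\otimes\eps$, $\eps\in\{-1,1\}^n$. By Theorem \ref{thm:HMO} below they are $cn^{1/r-1/2}$-separated when $p\simeq n$. Hence the chaining functional of $T$ is at least of order $n^{1/r-1/2}$, which is too large for every $r<1$.
\end{remark}

The next theorem describes what the method can prove about the whole sequence of singular values.

\begin{notation}
Let $D_{n,r}$ be the set of sequences $v_1\ge\dots\ge v_n\ge0$ such that
\[
\begin{array}{ll}
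v_1\le\sqrt n & \text{if }2/3<r<1,\\[2pt]
v_k\le\sqrt{n\log\log(16n/k)}\ \text{ for all }k & \text{if }r=2/3,\\[2pt]
v_1\le n^{(2-2r)/(2-r)}\ \text{ and }\ \norm{v}_2\le n\qquad & \text{if }0<r<2/3.
\end{array}
\]
\end{notation}

\begin{theorem}\label{thm:ui}
Let $\Phi$ be a norm on $\R^n$ which is invariant under permutations and changes of signs, and let $\norm{A}_T=\Phi(\sigma(A))$ for $A\in\R^{n\times n}$. Then, with constants independent of $n$ and $\Phi$,
\[
b_X(T)\simeq\sqrt n\,\Phi(1,\dots,1),\qquad
m_X(T)\simeq w_X(T)\simeq\max_{v\in D_{n,r}}\Phi(v).
\]
\end{theorem}

For $r>2/3$ the method is therefore sharp for all unitarily invariant norms. At $r=2/3$ it is sharp for each fixed Schatten $q$-norm with $q<\infty$. For $r<2/3$ it is sharp when $q\le2$, and for $q>2$ it loses a factor of order $n^{(1-2/q)(2-3r)/(4-2r)}$.

For $A\in(\R^n)^{\otimes d}$, write $A(x_1,\dots,x_d):=\ip{A}{x_1\otimes\dots\otimes x_d}$. The injective norm $\norm{A}_{\inj}$ is the supremum of this expression over Euclidean unit vectors.

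\begin{theorem}\label{thm:tensor}
Fix $d\ge2$, and let $T\subset(\R^n)^{\otimes d}$ be the body with $\norm{\cdot}_T=\norm{\cdot}_{\inj}$. Put
\[
\beta_j:=\frac{j(2-jr)}{2(2-r)},\qquad \beta:=\max_{1\le j\le d}\beta_j .
\]
Then $b_X(T)\simeq\sqrt n$, and
\[
m_X(T)\simeq w_X(T)\simeq
\begin{cases}
n^{\beta}, & r\in(0,1)\setminus\{2/3\},\\
\sqrt{n\log\log n}, & r=2/3.
\end{cases}
\]
\end{theorem}

Here $\beta_1=1/2$, and $\beta_{j+1}>\beta_j$ exactly when $r<2/(2j+1)$. There are thus $d-1$ transitions, and only the one at $2/3$ carries an extra factor.

We now describe the proofs. For the upper bounds we construct one sequence of rank-one tensors. Their factors come from nets of sparse vectors and from sets of sign vectors chosen by a VC argument. Sign vectors and VC theory, which gave the obstruction in \cite{HW}, serve here to build the cover. We then split each $x_i$ according to the ranks of its coordinates, as is customary for norms of random matrices (see, e.g., \cite{Latala2005}). The main difficulty is to sum the pieces without losing logarithms.

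For the lower bounds we construct dominated random arrays. At $r=2/3$ we use matrices supported on $s$ rows, whose linear forms can be as large as those of $X$ only for moments of order $s\lesssim p\lesssim\sqrt{sn}$. About $\log\log n$ such ranges fit disjointly into $[1,n]$. The corresponding matrices can be added while remaining dominated.

Section \ref{sec:prelim} contains the reductions and the estimates of $b_X(T)$. Section \ref{sec:covers} constructs the covering sequence, and Sections \ref{sec:light} and \ref{sec:heavy} analyze it for $r\ge2/3$ and $r<2/3$. Section \ref{sec:final} constructs the dominated arrays and proves the three theorems.

\section{Moment estimates and first reductions}\label{sec:prelim}

As in \cite{HW}, we work with the gauge
\[
\rho_p(u):=\sqrt p\,\norm{u}_2+p^{1/r}\norm{u}_\infty .
\]
It satisfies $\rho_{Lp}\le L^{1/r}\rho_p$ for $L\ge1$. The following form of a theorem of Hitczenko, Montgomery-Smith and Oleszkiewicz \cite{HMO} is \cite[Theorem 2.1]{HW}.

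\begin{theorem}\label{thm:HMO}
For all $u\in\R^N$ and $p\ge2$ one has $\norm{X_u}_{L_p}\simeq\rho_p(u)$.
\end{theorem}

Call a finite sequence $(y_k)$ \emph{admissible} if $\rho_{p_k}(y_k)\le1$ for all $k$. Call a random vector $Y$ \emph{dominated} if $\norm{\ip{Y}{u}}_{L_p}\lesssim\rho_p(u)$ for all $u$ and all $p\ge2$.

\begin{lemma}\label{lem:reduction}
Let $T\subset\R^N$ be a symmetric convex body.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $Y$ is dominated, then $\E\norm{Y}_T\lesssim w_X(T)\lesssim m_X(T)$.
\item If $(y_k)$ is admissible and $\norm{A}_T\le W$ whenever $\max_k|\ip{A}{y_k}|\le1$, then $m_X(T)\lesssim W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality in (i) follows from Theorem \ref{thm:HMO}. For the second, suppose that $T\subset\absconv\{y_k\}$ and $\norm{\ip{Y}{y_k}}_{L_{p_k}}\le W$ for all $k$. For $v\ge1$, Markov's inequality gives
\[
\Prob(\norm{Y}_T>e^2vW)\le\sum_k(e^2v)^{-p_k}\le v^{-2}\sum_k(k+2)^{-2}.
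\]
Integration yields $\E\norm{Y}_T\lesssim W$. In (ii), the bipolar theorem gives $T\subset\absconv\{Wy_k\}$. Extend the sequence by zeros and apply Theorem \ref{thm:HMO}.
\end{proof}

\begin{lemma}\label{lem:b}
The estimates of $b_X(T)$ in Theorems \ref{thm:op}, \ref{thm:ui} and \ref{thm:tensor} hold.
\end{lemma}

\begin{proof}
Let $Z\in(\R^n)^{\otimes d}$ have independent centered entries, bounded by $K$ and of variance at most $v^2$. Boedihardjo \cite[Corollary 1.6]{Boe} proved that $\E\norm{Z}_{\inj}\lesssim v\sqrt n+K\log^2n$. Apply this to the part of $X$ formed by the entries of modulus at most $n^{1/4}$. The remaining part has expected Hilbert--Schmidt norm $\lesssim1$. Hence $\E\norm{X}_{\inj}\lesssim\sqrt n$. One fiber of $X$ gives the reverse bound.

For matrices, the Cauchy--Schwarz inequality gives
\[
n^2\lesssim(\E\norm{X}_2)^2\le\E\norm{\sigma(X)}_1\;\E\norm{X}_{\op},
\]
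so $\E\norm{\sigma(X)}_1\gtrsim n^{3/2}$. It remains to note that
$n^{-1}\norm{v}_1\le\Phi(v)/\Phi(1,\dots,1)\le\norm{v}_\infty$.
\end{proof}

We record some identities for the exponents. Put $\alpha:=r/(2-r)$, so that $r<2/3$ means $\alpha<1/2$. Then
\begin{equation}\label{eq:beta}
\beta_j=j\alpha\Bigl(\frac1r-\frac j2\Bigr)=\frac{j\alpha}2+\frac{j(1-j\alpha)}2,
\qquad \beta_{j+1}-\beta_j=\frac12-j\alpha,\qquad \beta_2=1-\alpha .
\end{equation}
In particular,
\begin{equation}\label{eq:Q}
Q^{1/r-j/2}=\sqrt Q\,(n/Q)^{j/2}=n^{\beta_j}\qquad\text{for }Q=n^{j\alpha}.
\end{equation}

\section{An admissible sequence of rank-one tensors}\label{sec:covers}

For $s,t>0$ define
\[
B(s,t):=\{x\in\R^n:\ \norm{x}_2\le1,\ \norm{x}_\infty\le s^{-1/2},\ |\supp x|\le t\}.
\]
We rank the coordinates of a vector by decreasing modulus, breaking ties in a fixed way. If $\norm{x}_2\le1$, the coordinate of rank $i$ has modulus $x_i^*\le i^{-1/2}$.

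\begin{definition}
A finite set $S\subset\R^n$ is an \emph{$(h,\lambda,\mu)$-cover} of $K\subset\R^n$ if
\[
K\subset C_0\absconv S,\qquad \log|S|\le C_0(h+\log n),
\]
and $\norm{y}_2\le\lambda$, $\norm{y}_\infty\le\mu$ for all $y\in S$. Here $C_0$ is a sufficiently large absolute constant.
\end{definition}

Part (b) of the next lemma is a known fact about random sign polytopes \cite{GH,LPRT}. We include a proof, which combines a splitting argument of Montgomery-Smith \cite{MS} with the VC approach to random polytopes (compare \cite{GKKMR}). The same approach gives part (c).

\begin{lemma}\label{lem:covers}
Let $s,t\in\{1,\dots,n\}$. Then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $B(s,t)$ has a $\bigl(t\log(en/t),\,1,\,s^{-1/2}\bigr)$-cover;
\item $B(s,n)$ has an $\bigl(s,\,\sqrt{n/s},\,s^{-1/2}\bigr)$-cover;
\item if $s\le t$, then $B(s,s)$ has an $\bigl(s\log(en/t),\,\sqrt{t/s},\,s^{-1/2}\bigr)$-cover.
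\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $|I|=t$, the set $B(s,t)\cap\R^I$ is a symmetric convex body in $\R^I$. It contains a $1/2$-net $S_I$ for its own norm with $|S_I|\le5^t$, and it lies in $2\absconv S_I$. The union of these nets has at most $(5en/t)^t$ points.

For (b) and (c) we use the epsilon-net theorem of Haussler and Welzl \cite{HaW}. It implies that, for a finitely supported probability measure $\nu$ on $\R^n$ and $0<\eta<1$, some set $S\subset\supp\nu$ with $|S|\le C(n/\eta)^2$ meets every closed halfspace of measure at least $\eta$. Let $H(v):=\max_{x\in K}\ip{x}{v}$. If
\begin{equation}\label{eq:depth}
\nu\{y:\ip{y}{v}\ge H(v)/3\}\ge\eta\qquad\text{for all }v\in\R^n,
\end{equation}
then $\max_{y\in S}\ip{y}{v}\ge H(v)/3$ for all $v$, and so $K\subset3\absconv S$.

(b) Let $\nu$ be the law of $\eps/\sqrt s$, where $\eps$ is a uniform sign vector. Given $v$, choose $x\in B(s,n)$ with $\ip{x}{v}=H(v)$. Run through the coordinates, and close a block as soon as the sum of $x_i^2$ over it exceeds $1/s$. Counting the remainder, this gives at most $s$ blocks $I$, each with $\norm{x_I}_2^2\le2/s$. Hence
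\[
H(v)\le\sqrt{2/s}\,\sum_I\norm{v_I}_2 .
\]
By symmetry and the Paley--Zygmund inequality, each event $\{\ip{\eps}{v_I}\ge\norm{v_I}_2/2\}$ has probability at least $3/32$. These events are independent. Thus \eqref{eq:depth} holds with $\eta=(3/32)^s$.

(c) Let $Z$ have independent symmetric coordinates in $\{-1,0,1\}$ with $\Prob(Z_i\ne0)=t/n$. Let $\nu$ be the law of $Z/\sqrt{3s}$ conditioned on $|\supp Z|\le3t$. Given $v$, let $I$ index its $s$ coordinates of largest modulus, so that $H(v)\le s^{-1/2}\sum_{i\in I}|v_i|$.

With probability at least $(t/2n)^s$ we have $Z_iv_i=|v_i|$ for all $i\in I$. Independently of this, Markov's inequality and symmetry show that, with probability at least $1/4$, the vector $Z$ has at most $2t$ nonzero coordinates outside $I$ and $\sum_{i\notin I}Z_iv_i\ge0$. On both events together, $|\supp Z|\le3t$ and $\ip{Z}{v}\ge\sqrt s\,H(v)$. Thus \eqref{eq:depth} holds with $\eta=\frac14(t/2n)^s$.
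\end{proof}

\begin{proposition}\label{prop:test}
For every $d\ge1$ there is an admissible sequence $(y_k)$ of rank-one tensors in $(\R^n)^{\otimes d}$ with the following property. Suppose that
\begin{equation}\label{eq:passes}
\max_k|\ip{A}{y_k}|\le1 .
\end{equation}
For each $i\le d$ choose one of the cases of Lemma \ref{lem:covers}, with real parameters in $[1,n]$. Let $x_i$ belong to the covered set, and let $(h_i,\lambda_i,\mu_i)$ be the corresponding triple. Then
\begin{equation}\label{eq:test}
|A(x_1,\dots,x_d)|\lesssim\sqrt q\,\prod_{i=1}^d\lambda_i+q^{1/r}\prod_{i=1}^d\mu_i,
\qquad q:=\log n+\max_ih_i .
\end{equation}
\end{proposition}

\begin{proof}
Rounding $s$ and $t$ down can only enlarge the covered set, and it changes the triple by bounded factors. So we may assume that the parameters are integers. Fix one cover for each case and each choice of parameters. There are at most $3n^2\le n^3$ of them.

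For each $d$-tuple $(S_1,\dots,S_d)$ of these covers, let $q$ be as in \eqref{eq:test} and let $M$ be the right-hand side of the inequality there. Form the group of tensors
\[
M^{-1}z_1\otimes\dots\otimes z_d,\qquad z_i\in S_i .
\]
The group has at most $e^{C_0dq}$ elements, and $\rho_q\le1$ on it. List the groups in order of increasing $q$. An element of a group with parameter $q$ then has position $k\le n^{3d}e^{C_0dq}$, so $p_k\lesssim q$. The list becomes admissible after division by a constant depending on $r$ and $d$. Since $x_i\in C_0\absconv S_i$, inequality \eqref{eq:test} follows by multilinearity.
\end{proof}

As a first application we recover the Euclidean case of the theorem on ellipsoids in \cite{Latala2023}, for Weibull coordinates.

\begin{lemma}\label{lem:HS}
For $N\ge3$ there is an admissible sequence in $\R^N$ such that \eqref{eq:passes} implies $\norm{A}_2\lesssim\sqrt N$.
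\end{lemma}

\begin{proof}
Use Proposition \ref{prop:test} with $d=1$ in dimension $N$. A unit vector is the sum of a vector in $B(1,\log N)$ and a vector in $B(\log N,N)$. Cover (a) bounds the contribution of the first by $C(\log N)^{2/r}$. Cover (b) bounds that of the second by $C(\sqrt N+(\log N)^{1/r})$.
\end{proof}

\section{Upper bounds for $r\ge2/3$}\label{sec:light}

In this range we group the ranks into windows whose relative sizes decrease doubly exponentially. Each window costs $\sqrt n$, and the costs add in the Euclidean sense. We keep track of $\norm{x_i}_\infty$, since this will control all the singular values.

\begin{proposition}\label{prop:light}
Let $2/3\le r<1$ and $d\ge2$, and let $A$ satisfy \eqref{eq:passes} for the sequence of Proposition \ref{prop:test}. Then, for $1\le k\le n$ and $x_1,\dots,x_d\in B(k,n)$,
\[
|A(x_1,\dots,x_d)|\lesssim
\begin{cases}
\sqrt n,& r>2/3,\\
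\sqrt{n\log\log(16n/k)},& r=2/3.
\end{cases}
\]
\end{proposition}

\begin{proof}
\emph{The windows.} Put
\[
\kappa:=\frac65,\qquad \gamma:=\frac32-\frac1r\ge0,\qquad \delta:=\frac{n^{-\gamma/\kappa}}{32},
\]
and define $t_{-1}=t_0:=n$ and $t_j:=n\delta^{\kappa^{j-1}}$ for $j\ge1$. Then $t_{j+1}\le t_j/2$ for $j\ge0$. Let $J\ge0$ be the last index with $t_J\ge k$. If $J\ge1$, then $\kappa^{J-1}\log(1/\delta)\le\log(n/k)$. Hence $J\lesssim1$ when $\gamma>0$, and $J+1\lesssim\log\log(16n/k)$ when $\gamma=0$. It suffices to prove the bound $C\sqrt{n(J+1)}$.

The function $h(t):=t\log(en/t)$ increases on $[1,n]$ from $\log(en)$ to $n$. We claim that, for $0\le j\le J$,
\begin{equation}\label{eq:windows}
\frac{h(t_{j-1})^{1/r}}{t_{j+1}}\lesssim\sqrt n,
\qquad\text{and}\qquad h(t_j)\lesssim t_{j-1}\quad\text{if }j\ge2 .
\end{equation}
For $j\le1$ the quotient is at most $n^{1/r}/t_2=64\sqrt n$. For $j\ge2$ put $\theta:=t_{j-1}/n$, so that $t_j=n\theta^{6/5}$ and $t_{j+1}=n\theta^{36/25}$. The second claim is then clear. Since $1/r\le3/2$, the quotient is at most $\sqrt n\,\theta^{3/50}\log^{3/2}(e/\theta)$, which proves the first.

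\emph{Splitting one vector.} Let $x\in B(k,n)$. For $0\le j<J$, let $x^{[j]}$ be the part of $x$ with ranks in $(t_{j+1},t_j]$. Let $x^{[J]}$ be the part with ranks at most $t_J$. Define
\[
a_j(x)^2:=2\sum_{t_{j+1}/2<i\le t_j}(x_i^*)^2\quad(j<J),\qquad a_J(x):=1 .
\]
If $j<J$ and $x^{[j]}\ne0$, at least $t_{j+1}/2$ terms of this sum are not smaller than $\norm{x^{[j]}}_\infty^2$. For $j=J$ we have $\norm{x}_\infty\le k^{-1/2}\le t_{J+1}^{-1/2}$. Also, each rank appears in at most two of the sums. Therefore
\begin{equation}\label{eq:pieces}
x^{[j]}\in a_j(x)B(t_{j+1},t_j),\qquad\sum_{j=0}^Ja_j(x)^2\le5 .
\end{equation}
If $t_{J+1}<1$, we apply cover (a) below with $s=1$ in place of $s=t_{J+1}$. The covered set is the same, and the estimates only improve.

\emph{Grouping the terms.} Expand $A(x_1,\dots,x_d)$ into the terms $A(x_1^{[j_1]},\dots,x_d^{[j_d]})$. For each term, order the positions $i$ by increasing $j_i$, breaking ties by $i$. Let $u$ and $v$ be the first two positions, and let $j:=j_v$.

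The multi-indices with a given triple $(u,v,j)$ form a product set. The index $j_u$ runs over all values $\le j$ if $u<v$, and over all values $<j$ otherwise. For $i\ne u,v$, the index $j_i$ runs over all values $\ge j$ if $i>v$, and over all values $>j$ otherwise. The corresponding terms therefore add up to $A(z_1,\dots,z_d)$, where
\[
z_v=x_v^{[j]},\qquad z_i\in B(1,t_j)\quad(i\ne u,v),\qquad z_u=z'+z''.
\]
Here $z'\in B(t_{j+1},t_{j-1})$ collects the indices $j_u\ge j-1$, and $z''\in B(t_{j-1},n)$ collects the indices $j_u\le j-2$. In particular, $z''=0$ unless $j\ge2$.

For the term containing $z'$, use cover (a) in every position. Then $q\simeq h(t_{j-1})\le n$. By \eqref{eq:test} and \eqref{eq:windows}, the modulus of this term is
\[
\lesssim a_j(x_v)\Bigl(\sqrt n+\frac{h(t_{j-1})^{1/r}}{t_{j+1}}\Bigr)\lesssim a_j(x_v)\sqrt n .
\]
For the term containing $z''$, let $j\ge2$ and $s:=\min\{h(t_j),t_{j-1}\}$. Then $z''\in B(s,n)$, $t_{j+1}\le s\le h(t_{j-1})$, and $s\simeq h(t_j)$ by \eqref{eq:windows}. Use cover (b) in position $u$ and cover (a) elsewhere. Now $q\simeq s$, and the modulus of the term is
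\[
\lesssim a_j(x_v)\Bigl(\sqrt s\,\sqrt{n/s}+\frac{s^{1/r}}{\sqrt{s\,t_{j+1}}}\Bigr)\lesssim a_j(x_v)\sqrt n .
\]
Sum over $(u,v,j)$. By \eqref{eq:pieces} and the Cauchy--Schwarz inequality, the total is $\lesssim\sqrt{n(J+1)}$.
\end{proof}

\begin{lemma}\label{lem:singular}
For every $A\in\R^{n\times n}$ and $1\le k\le n$,
\[
\sigma_k(A)\le2\max\{A(x,y):x,y\in B(k,n)\}.
\]
\end{lemma}

\begin{proof}
Let $A=\sum_i\sigma_i(A)f_i\otimes g_i$ be a singular value decomposition. Let $F\subset\R^{2n}$ be the span of the vectors $(f_i,g_i)$, $i\le k$. A vertex of the $k$-dimensional polytope $F\cap[-1,1]^{2n}$ has at least $k$ coordinates of modulus one. Rescale such a vertex to $(x,y)=\sum_{i\le k}c_i(f_i,g_i)$ with $\sum c_i^2=1$. Then $x$ and $y$ are unit vectors and $k\norm{(x,y)}_\infty^2\le2$. Thus $x,y\in\sqrt2\,B(k,n)$, while $A(x,y)=\sum c_i^2\sigma_i(A)\ge\sigma_k(A)$.
\end{proof}

\section{Upper bounds for $r<2/3$}\label{sec:heavy}

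Here we use dyadic windows. Most combinations of windows contribute less than $n^\beta$ by a power of $n$. The remaining ones are merged and summed as a geometric series, with the help of cover (c).

\begin{proposition}\label{prop:heavy}
Let $0<r<2/3$ and $d\ge2$, and let $A$ satisfy \eqref{eq:passes} for the sequence of Proposition \ref{prop:test}. Then $\norm{A}_{\inj}\lesssim n^\beta$.
\end{proposition}

\begin{proof}
We have $\alpha<1/2$ and $\beta\ge\beta_2>1/2$. Call $j\le d$ \emph{extremal} if $\beta_j=\beta$. Then $j\ge2$ and $\beta_j\ge\beta_{j-1}$, so \eqref{eq:beta} gives $j/2<1/r$ and $j\alpha\le1/2+\alpha$. Put $\eta:=\min\{\alpha/2,(1/2-\alpha)/d\}$. Every extremal $j$ satisfies
\begin{equation}\label{eq:eta}
j\alpha-\eta\ge3\eta,\qquad j\alpha+j\eta\le1 .
\end{equation}

For a unit vector $x$ and a power of two $s\in[1,n]$, let $x^{(s)}\in B(s,s)$ be the part of $x$ with ranks in $[s,2s)$. Given unit vectors $x_1,\dots,x_d$, expand $A(x_1,\dots,x_d)$ into the terms $A(x_1^{(s_1)},\dots,x_d^{(s_d)})$. There are $\lesssim\log^dn$ of them. Write $s_i=n^{\tau_i}$ with $\tau\in[0,1]^d$. For $I\subset\{1,\dots,d\}$ of extremal cardinality $j$, define
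\[
R_I:=\{\tau\in[0,1]^d:\ \tau_i>j\alpha-\eta\text{ for }i\in I,\quad\tau_i<\eta\text{ for }i\notin I\}.
\]
These sets are relatively open, and they are disjoint by \eqref{eq:eta}. Let $\Omega$ be the compact complement of their union. It does not depend on $n$.

\emph{Terms with $\tau\in\Omega$.} Choose $\pi\in[0,1]$. Use cover (b) of $B(n^\pi,n)$ in the positions where $\tau_i\ge\pi$, and cover (a) of $B(s_i,s_i)$ in the others. Then $q\lesssim n^\pi\log n$. By \eqref{eq:test}, the modulus of the term is $\lesssim(\log n)^{1/r}n^{\max\{F,G\}}$, where
\[
F(\tau,\pi):=\frac\pi2+\frac{1-\pi}2\,\#\{i:\tau_i\ge\pi\},\qquad
G(\tau,\pi):=\frac\pi r-\frac12\sum_{i=1}^d\min\{\pi,\tau_i\}.
\]
We claim that for every $\tau\in\Omega$ some $\pi$ gives $\max\{F,G\}<\beta$.

By symmetry assume $\tau_1\ge\dots\ge\tau_d$, and put $\tau_{d+1}:=0$. Let $j$ be the largest index with $\tau_j\ge j\alpha$, or $j=0$ if there is none. Set $\pi_0:=\max\{j\alpha,\tau_{j+1}\}\in[0,1]$. If $\tau_{j+1}\ge j\alpha$, then $j<d$ and $\pi_0=\tau_{j+1}<(j+1)\alpha$. In this case
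\[
G(\tau,\pi_0)\le\pi_0\Bigl(\frac1r-\frac{j+1}2\Bigr),
\]
which is either nonpositive or smaller than $\beta_{j+1}$. If $\tau_{j+1}<j\alpha$, then $G(\tau,\pi_0)\le\beta_j-\tau_{j+1}/2$. This is smaller than $\beta$ unless $j$ is extremal and $\tau_{j+1}=0$, which would put $\tau$ in $R_{\{1,\dots,j\}}$. So $G(\tau,\pi_0)<\beta$ in both cases.

If $\pi_0=1$, then $F(\tau,\pi_0)=1/2<\beta$. Otherwise take $\pi>\pi_0$ so close to $\pi_0$ that $G(\tau,\pi)<\beta$. Then $F(\tau,\pi)\le\pi/2+j(1-\pi)/2$. This is at most $1/2$ if $j\le1$. If $j\ge2$, it is smaller than $\beta_j$ by \eqref{eq:beta}, because $\pi>j\alpha$. The claim follows.

For fixed $\pi$, both $F$ and $G$ are upper semicontinuous in $\tau$. The sets $\{\tau:\max\{F,G\}<\beta-c\}$, indexed by $\pi$ and $c>0$, therefore form an open cover of $\Omega$. By compactness, one $c=c(r,d)>0$ works for all $\tau\in\Omega$. The total contribution of $\Omega$ is $\lesssim(\log n)^{d+1/r}n^{\beta-c}\lesssim n^\beta$.

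\emph{Terms with $\tau\in R_I$.} Let $j=|I|$ and $Q:=n^{j\alpha}$. In each position outside $I$, the pieces add up to a vector in $B(1,2n^\eta)$. There we use cover (a), which has $\lambda=\mu=1$ and $h+\log n\lesssim n^{3\eta}$. In the positions in $I$, all scales exceed $Qn^{-\eta}\ge n^{3\eta}$.

First sum the terms with $s_i\ge Q$ for all $i\in I$. This gives a single term whose factors in $I$ belong to $B(Q,n)$. With cover (b) in these positions we have $q\simeq Q$. By \eqref{eq:test} and \eqref{eq:Q}, the modulus of this term is
\[
\lesssim\sqrt Q\,(n/Q)^{j/2}+Q^{1/r-j/2}=2n^\beta .
\]

Group the other terms by the value $s:=\min_{i\in I}s_i$ and by the first position in $I$ where it is attained. Write $s=\theta Q$, where $n^{-\eta}<\theta<1$. Each group is a product set, so it adds up to a single term. Among its factors in $I$, one lies in $B(s,s)$ and the other $j-1$ lie in $B(s,n)$. Use cover (b) for the latter. For the former use cover (c) with $t:=n\theta^j$. This is allowed, since $t\ge n^{1-j\eta}\ge Q>s$ by \eqref{eq:eta}. Now
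\[
q\simeq s\log(e/\theta),\qquad \prod_i\lambda_i=(\theta n/s)^{j/2}=(n/Q)^{j/2},\qquad\prod_i\mu_i=s^{-j/2}.
\]
By \eqref{eq:test} and \eqref{eq:Q}, the contribution of the group is
\[
\lesssim n^\beta\Bigl(\sqrt{\theta\log(e/\theta)}+\theta^{1/r-j/2}\log^{1/r}(e/\theta)\Bigr).
\]
The values of $\theta$ lie in a geometric progression with ratio $1/2$, and $1/r-j/2>0$. The sum over all groups is therefore $\lesssim n^\beta$. There are at most $2^d$ sets $I$, so the proof is complete.
\end{proof}

\section{Construction of dominated arrays and proofs of the main theorems}\label{sec:final}

We use concentration on the rotation group \cite[Theorem 5.17]{Meckes}. Let $U$ be Haar distributed on $SO(m)$, $m\ge2$, and let $f$ be $L$-Lipschitz for the Hilbert--Schmidt distance. Then $\norm{f(U)-\E f(U)}_{L_p}\lesssim L\sqrt{p/m}$ for $p\ge2$. For fixed matrices $B,D$ of compatible sizes we have $\E U=0$ and $\E\norm{DU^\top B}_2^2=\norm{D}_2^2\norm{B}_2^2/m$. Hence
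\begin{align}
\norm{\ip{U}{B}}_{L_p}&\lesssim\sqrt{p/m}\,\norm{B}_2,\label{eq:haar1}\\
\bigl\lVert\,\norm{DU^\top B}_2\bigr\rVert_{L_p}&\lesssim m^{-1/2}\bigl(\norm{D}_2+\sqrt p\,\norm{D}_{\op}\bigr)\norm{B}_2 .\label{eq:haar2}
\end{align}

\begin{proposition}\label{prop:critical}
Let $r=2/3$. There is a dominated $n\times n$ random matrix $Y$ such that
\[
\sigma_k(Y)=\sqrt{nL_k},\qquad L_k:=\#\{j\ge1:2^{2^j}\le n/k\},\qquad1\le k\le n .
\]
\end{proposition}

\begin{proof}
Put $\delta_j:=2^{-2^j}$ and $n_j:=\lfloor n\delta_j\rfloor$. Below, $j$ runs over the integers $j\ge0$ with $n_{j+1}\ge1$. For these, $n_j\ge2$ and $n_j\ge n\delta_j/2$. Since $\sum_j\delta_j<1$, we can choose disjoint sets of rows $I_j$ with $|I_j|=n_j$.

Let $O_j$ be Haar distributed on $SO(n_j)$. Place its first $n_{j+1}$ columns in the block $I_j\times\{1,\dots,n_{j+1}\}$ of an $n\times n$ matrix $U_j$ which is zero elsewhere. Let $V$ be Haar distributed on $SO(n)$ and independent of the family $(O_j)$, and put
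\[
Y:=\sqrt n\,\Bigl(\sum_jU_j\Bigr)V .
\]
The columns of $\sum_jU_j$ are orthogonal, and the $k$th has squared length $\#\{j:n_{j+1}\ge k\}=L_k$. This gives the singular values.

Fix $u\in\R^{n\times n}$ and $p\ge2$. Applying \eqref{eq:haar1} to $V$, we get
\[
\norm{\ip{Y}{u}}_{L_p}\lesssim\sqrt p\,\sum_jM_j,\qquad M_j:=\bigl\lVert\,\norm{U_j^\top u}_2\bigr\rVert_{L_p}.
\]
The matrix $U_j^\top$ is a contraction which acts only on the rows in $I_j$. This and \eqref{eq:haar2} give three estimates:
\[
M_j\lesssim\Bigl(\sqrt{\delta_j}+\sqrt{\frac p{n\delta_j}}\Bigr)\norm{u}_2,\qquad
M_j\le\norm{u}_2,\qquad
M_j\le n\sqrt{\delta_j}\,\norm{u}_\infty .
\]
Let $j_0$ be the least nonnegative integer with $n\delta_{j_0}<p$. The first estimate gives $\sum_{j<j_0}M_j\lesssim\norm{u}_2$. We use the second for $j=j_0$. Since $\sqrt{\delta_j}=\delta_{j-1}$, the third gives
\[
\sum_{j>j_0}M_j\le2n\delta_{j_0}\norm{u}_\infty\le2p\norm{u}_\infty .
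\]
Altogether $\norm{\ip{Y}{u}}_{L_p}\lesssim\sqrt p\,\norm{u}_2+p^{3/2}\norm{u}_\infty=\rho_p(u)$.
\end{proof}

Below the critical value one scale is enough. Products of two sign vectors, as in part (ii) below, were used in \cite{KC} as an obstruction to a different comparison, with the rotation-invariant Laplace law.

\begin{proposition}\label{prop:sub}
Let $0<r<2/3$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $v\in D_{n,r}$ there is a dominated random matrix $Y$ with $\sigma(Y)=v$.
\item For $d\ge2$ there is a dominated random tensor $Y\in(\R^n)^{\otimes d}$ with $\norm{Y}_{\inj}=n^\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $Y:=U\operatorname{diag}(v)V$, where $U$ and $V$ are independent and Haar distributed on $SO(n)$. Put $Q:=n^{2\alpha}$. Since $\norm{v}_2\le n$ and $v_1\le n^{1-\alpha}$, estimates \eqref{eq:haar1} and \eqref{eq:haar2} give
\[
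\norm{\ip{Y}{u}}_{L_p}\lesssim\frac{\sqrt p}n\bigl(\norm{v}_2+\sqrt p\,v_1\bigr)\norm{u}_2
\le\Bigl(\sqrt p+\frac p{\sqrt Q}\Bigr)\norm{u}_2 .
\]
For $p\le Q$ this is at most $2\sqrt p\,\norm{u}_2$. For $p>Q$, the bound $\norm{u}_2\le n\norm{u}_\infty$ and \eqref{eq:Q} give
\[
pQ^{-1/2}\norm{u}_2\le pQ^{1/r-1}\norm{u}_\infty\le p^{1/r}\norm{u}_\infty .
\]

(ii) Choose $j\le d$ with $\beta_j=\beta$, and recall that $j/2<1/r$. Let $Q:=n^{j\alpha}$ and
\[
Y:=Q^{(1-j)/2}\,\eps^1\otimes\dots\otimes\eps^j\otimes e_1^{\otimes(d-j)},
\]
where the $\eps^i$ are independent uniform sign vectors. By \eqref{eq:Q}, $\norm{Y}_{\inj}=n^\beta$. Applying the Khintchine and Minkowski inequalities $j$ times, we obtain
\[
\norm{\ip{Y}{u}}_{L_p}\le Q^{(1-j)/2}p^{j/2}\min\{\norm{u}_2,\,n^{j/2}\norm{u}_\infty\}.
\]
For $p\le Q$ this is at most $\sqrt p\,\norm{u}_2$. For $p>Q$ it is at most $Q^{1/r-j/2}p^{j/2}\norm{u}_\infty\le p^{1/r}\norm{u}_\infty$.
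\end{proof}

By Lemmas \ref{lem:reduction} and \ref{lem:b}, it remains in each theorem to bound $m_X(T)$ from above and $w_X(T)$ from below.

\begin{proof}[Proof of Theorem \ref{thm:ui}]
We first find an admissible sequence for which \eqref{eq:passes} implies $\sigma(A)\in C_rD_{n,r}$. For $r\ge2/3$, the sequence of Proposition \ref{prop:test} with $d=2$ has this property, by Proposition \ref{prop:light} and Lemma \ref{lem:singular}. For $r<2/3$, interlace it with the sequence of Lemma \ref{lem:HS} for $N=n^2$. Since $p_{2k}\le2p_k$, the result is admissible after division by $2^{1/r}$. It has the required property by Proposition \ref{prop:heavy} and Lemma \ref{lem:HS}. Lemma \ref{lem:reduction}(ii) now gives $m_X(T)\lesssim\max_{D_{n,r}}\Phi$.

For the lower bound, note that $\Phi$ is monotone on nonnegative vectors, and that
\[
w_X(T)\ge b_X(T)\gtrsim\Phi(\sqrt n,\dots,\sqrt n).
\]
This settles the case $r>2/3$. For $r=2/3$, Proposition \ref{prop:critical} and Lemma \ref{lem:reduction}(i) also give $w_X(T)\gtrsim\Phi((\sqrt{nL_k})_{k\le n})$. Since $1+L_k\simeq\log\log(16n/k)$, the triangle inequality for $\Phi$ finishes this case. For $r<2/3$, apply Proposition \ref{prop:sub}(i) to a maximizer of $\Phi$ on $D_{n,r}$.
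\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:tensor} and \ref{thm:op}]
The upper bound in Theorem \ref{thm:tensor} follows from Lemma \ref{lem:reduction}(ii), combined with Proposition \ref{prop:light} for $k=1$ when $r\ge2/3$, and with Proposition \ref{prop:heavy} when $r<2/3$.

If $r>2/3$, then $\beta=1/2$, and the lower bound is $w_X(T)\ge b_X(T)$. If $r<2/3$, it follows from Proposition \ref{prop:sub}(ii). If $r=2/3$, let $Y$ be the matrix of Proposition \ref{prop:critical}. The tensor $Y\otimes e_1^{\otimes(d-2)}$ is dominated and has injective norm $\sqrt{nL_1}$. Together with $w_X(T)\gtrsim\sqrt n$, this gives $w_X(T)\gtrsim\sqrt{n\log\log n}$.

Theorem \ref{thm:op} is the case $d=2$.
\end{proof}

\end{document}
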